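\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sgn}{sign}

\title{Steady States of Strongly Monotone Game Dynamics:\\
Universality and Hardness at Polynomial Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary law of gradient play with equal, independent noise in strongly monotone games of polynomial dimension and condition number. The Nash equilibrium and approximate stationary samples can be computed in polynomial time. In potential games, so can the stationary density, its score and its entropy. We show that without a potential these three tasks encode general sampling problems. The output law of any Boolean circuit, after smoothing and adjoining an independent Gaussian vector, is close in total variation to the stationary law of a smooth, strongly convex--concave zero-sum game. Consequently, stationary scores always have polynomial-size approximations of inverse-polynomial accuracy if and only if one-way functions do not exist, in the non-uniform, infinitely-often sense. If standard one-way functions exist, there are such games whose stationary laws are at total variation distance $1-o(1)$ from every pushforward model with a polynomial-size density evaluator. Without any assumption, the score can require $\exp(\kappa^{c})$ drift queries at condition number $\kappa$ in sufficiently high dimension, and approximating the stationary entropy of strongly monotone games is NISZK-complete. The hard games have growing condition number, and the results do not limit sampling in the Wasserstein metric.
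\end{abstract}

\section{Introduction}

The Nash equilibrium \cite{nash} is the basic prediction of non-cooperative game theory, and strongly monotone games \cite{rosen} are a class in which this prediction is unambiguous. The equilibrium is unique, and players who follow their own payoff gradients reach it exponentially fast. Examples are games with a strongly concave potential and zero-sum games with a strongly convex--concave loss.

When the players make random errors, the prediction becomes a probability density, which solves a Fokker--Planck equation. Jin and Zhou \cite{jinzhou} propose to compute it in high dimension with a parameterized pushforward map. Their aim is to carry the parameterized Wasserstein gradient flow \cite{pwgf} from potential games to non-potential ones. The method produces samples together with density values, and it moves the samples with a velocity containing the score $\nabla\log\rho$. Its error estimate is conditional on a projection error, so it does not say how large the parameterization must be.

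The difference between the two kinds of games is clearest in the long run. A potential game has an explicit Gibbs density as its steady state, and the score is simply the drift. A non-potential game has no such formula. Nevertheless, if it is strongly monotone, it mixes rapidly and is easy to simulate. We ask whether its steady state can also be represented at a cost polynomial in the dimension and the condition number.

The answer is no, unless one-way functions fail to exist. Throughout, all players have the same noise level, and the dimension, the Lipschitz constant and the inverse monotonicity constant are polynomially bounded. Our contributions are the following.
\begin{itemize}
\item We prove universality (Theorem~\ref{thm:universal}). For every Boolean map $F$ we construct a strongly convex--concave zero-sum game whose steady state is close in total variation to a noisy copy of $F(U)$, with $U$ uniform, together with an \emph{independent} Gaussian vector. The strategy profile keeps the output and forgets the input.
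\item We prove that stationary scores of all such games have accurate polynomial-size approximations exactly when every polynomial-size family of Boolean maps can be inverted on average (Theorem~\ref{thm:score}). With oracle access to the drift, we obtain an unconditional lower bound, exponential in a power of the condition number (Theorem~\ref{thm:query}).
\item Assuming one-way functions, we show that every polynomial-size density model misses almost all of the stationary mass of certain zero-sum games (Theorem~\ref{thm:density}). We also show that approximating the stationary entropy of strongly monotone games is NISZK-complete (Theorem~\ref{thm:entropy}).
\end{itemize}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:prelim} collects definitions and basic estimates. In Section~\ref{sec:construction} we explain the obstacle created by monotonicity, derive the game, and estimate its steady state. Section~\ref{sec:consequences} gives the computational consequences, and Section~\ref{sec:discussion} describes their limits.

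\section{Literature Review}\label{sec:lit}

Potential games were studied systematically by Monderer and Shapley \cite{ms}. Learning dynamics in general games can imitate very complicated dynamical systems \cite{afp}, and constrained min-max optimization is harder than minimization without convexity \cite{dsz}. Neither phenomenon occurs in strongly monotone games. For these, noisy learning concentrates near the equilibrium \cite{lotidis}. Logarithmic Sobolev inequalities for non-equilibrium steady states are studied in \cite{mw}.

Many solvers for the Fokker--Planck equation represent the density or the score by a network. They include parameterized pushforward maps \cite{npfp,pwgf,jinzhou}, parameterized scores \cite{zhouli}, and methods designed for non-equilibrium steady states \cite{bve,eprnf}. For the backward Kolmogorov equation, whose solution is an expectation, networks of polynomial size are known to suffice \cite{jsw}. Our results concern the density, for which simulation gives no such representation.

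The closest lower bounds come from generative modelling. Montanari and Vu \cite{mv} exhibit laws that are easy to sample but, under a conjectured information--computation gap, hard to denoise. Gupta et al.\ \cite{gupta} use one-way functions to prove that posterior sampling is hard, and Chen et al.\ \cite{cllm} place pseudorandom generators inside generative networks. We borrow the idea of hiding a cryptographic map in a distribution. In those works the distribution is prescribed directly. Here it must be the full stationary law of an autonomous, strongly monotone diffusion with isotropic noise, and realizing it in this way is our main task.

The construction uses a transmission line as a noise source, an idea going back to Nyquist \cite{nyquist} and to oscillator heat baths \cite{fkm}. Antisymmetric drifts were used to redistribute dissipation in \cite{lnp}. We also use coupling by change of measure \cite{atw} and the Girsanov analysis of reverse diffusions \cite{chen}.

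\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the $L^2$ norm of a random vector and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $C,c$ denote positive absolute constants that may change from line to line. The vector $Z$ is standard Gaussian, $U$ is uniform on a Boolean cube, and $H$ is Shannon or differential entropy.

\subsection{Monotone Games and Their Steady States}

Player $i\in\{1,\dots,d\}$ chooses $x_i\in\R$ and receives $\Pi_i(x)$. With $b_i=\partial_i\Pi_i$, noisy gradient play is
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sqrt2\,dW_t .
\end{equation}
This is the stochastic best response dynamics of \cite{jinzhou} with all noise levels equal to $\sqrt2$.

\begin{definition}
A game is \emph{strongly monotone}, with constants $m,L$ and condition number $\kappa=L/m$, if $b$ is $L$-Lipschitz and
\[
(b(x)-b(x'))\cdot(x-x')\le -m|x-x'|^2 .
\]
We place its Nash equilibrium at the origin, so $b(0)=0$. It is a \emph{potential game} if $b=-\nabla f$. It is \emph{zero-sum} if $b=-J\nabla f$ for a diagonal matrix $J$ with entries $\pm1$.
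\end{definition}

In the zero-sum case the team $J_{ii}=1$ minimizes $f$ and the other team maximizes it. Strong monotonicity makes $f$ strongly convex in the first team's variables and strongly concave in the second's.

We use three standard facts about strongly monotone games.
\begin{enumerate}
\item[(F1)] Solutions driven by the same noise approach each other at rate $e^{-mt}$. Starting from $0$ at a time tending to $-\infty$ gives the stationary solution $(X_t)_{t\in\R}$. Its law $\pi$ has all moments, with $\E|X|^2\le d/m$ and $\E|X|^4\le3d^2/m^2$. The Euler scheme approximates $X\sim\pi$ within $\delta$ in $L^2$ in $\mathrm{poly}(d,L,1/m,1/\delta)$ steps.
\item[(F2)] The score $s=\nabla\log\pi$ is the orthogonal projection of $b$ in $L^2(\pi)$ onto the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ \cite[Section 3.1]{bkrs}. Put $v=b-s$; this is the stationary McKean--Vlasov velocity of \cite{jinzhou}. Then $\|s\|,\|v\|\le\|b\|\le L\sqrt{d/m}$ and $\E_\pi[v\cdot s]=0$. By approximation, $\E_\pi[v\cdot\nabla\varphi]=0$ for every $C^1$ function $\varphi$ whose gradient has polynomial growth.
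\item[(F3)] The reversed process $(X_{-t})_{t\ge0}$ is a diffusion of the form \eqref{eq:sde} with drift $2s-b$ \cite{hp}.
\end{enumerate}

\subsection{Computational Model}

A game has \emph{size $N$} if $d,L,1/m\le N$ and a program of length at most $N$ evaluates $b$ within $2^{-p}$ on $p$-bit inputs in time $(Np)^{C_0}$. Here $C_0$ is a fixed, sufficiently large constant. A \emph{polynomial family} is a sequence of games of size $\mathrm{poly}(n)$.

Circuits are Boolean. A circuit defines a function on $\R^d$ by reading finitely many bits of each coordinate, and the function is zero outside the box that it can read. Networks evaluated with polynomially many bits of precision are examples. We describe reductions in real arithmetic. All Gaussians sampled in them have covariance eigenvalues between an inverse polynomial and a polynomial, so polynomially many bits reproduce the laws seen by a circuit up to exponentially small total variation.

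A polynomial-size family of Boolean maps $F_n$ is \emph{invertible} if polynomial-size circuits, given $F_n(U)$, find a preimage with probability at least $1/2$ for all large $n$. The existence of a family that is not invertible is the non-uniform, infinitely-often form of the existence of one-way functions. We need the following results.
\begin{enumerate}
\item[(C1)] Suppose every polynomial-size family is invertible. Then for every such family and every polynomial $p$ there are randomized polynomial-size circuits $I_n$ such that the laws of $(I_n(F_n(U)),F_n(U))$ and $(U,F_n(U))$ are within $1/p(n)$ in total variation for all large $n$ \cite{yao,il}.
\item[(C2)] Suppose one-way functions exist in the standard sense, secure against polynomial-size circuits for all large $n$. Then there are polynomial-time maps $F_n:\{\pm1\}^n\to\{\pm1\}^{3n}$ such that polynomial-size circuits distinguish $F_n(U)$ from a uniform string with advantage $o(1)$ \cite{hill}.
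\item[(C3)] Given a circuit $F$ and an integer $a$, deciding whether $F(U)$ has at least $a+1$ or at most $a-1$ bits of entropy is complete for NISZK, the class of promise problems with non-interactive statistical zero-knowledge proofs \cite{gsv}.
\end{enumerate}

\begin{remark}\label{rem:potential}
In a potential game, $s=b$ and $\pi\propto e^{-f}$. Log-concave integration and sampling \cite{lv} give the normalizing constant and the entropy to inverse-polynomial accuracy in randomized time $\mathrm{poly}(N)$. Thus all the tasks in Section~\ref{sec:consequences} are easy for strongly monotone potential games.
\end{remark}

\subsection{Three Estimates}

The first estimate is the coupling argument of \cite{atw}.

\begin{lemma}\label{lem:coupling}
Let $b^\circ$ be a strongly monotone drift and let $b$ be Lipschitz with $|b-b^\circ|\le\phi$. Let $X$ and $X^\circ$ solve \eqref{eq:sde} with drifts $b$ and $b^\circ$, starting from $x$ and $x^\circ$. For $0<t_1\le t_2$, the laws of their paths on $[t_1,t_2]$ are within $|x-x^\circ|/\sqrt{t_1}+\phi\sqrt{t_2}$ in total variation.
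\end{lemma}

\begin{proof}
Start $\widetilde X$ at $x^\circ$, drive it by the noise of $X$, and give it the drift $b^\circ(\widetilde X)$ plus the control
\[
(b-b^\circ)(X)+\frac{|x-x^\circ|}{t_1}\,\frac{X-\widetilde X}{|X-\widetilde X|}.
\]
Drop the last term once the processes meet. By monotonicity they meet by time $t_1$, and then they stay together. By Girsanov's theorem, the relative entropy of $\Law(\widetilde X)$ with respect to $\Law(X^\circ)$ on $[0,t_2]$ is at most $\frac14(|x-x^\circ|/\sqrt{t_1}+\phi\sqrt{t_2})^2$. Apply Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:score}
Consider the stationary solution of a strongly monotone game.
\begin{enumerate}
\item[(a)] If $Y=X+\sqrt\tau Z$ has score $s_\tau$, then $\|s(X)-s_\tau(Y)\|\le L\sqrt{\tau d}$.
\item[(b)] If $b\in C^1$ and $0\le t\le1/L$, then $\|s(X_t)-s(X_0)\|^2\le2L\|b\|\,(3t\|b\|+\sqrt{2td})$.
\end{enumerate}
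\end{lemma}

\begin{proof}
(a) Since $s_\tau(Y)=\E[s(X)\mid Y]$, the difference $e=s(X)-s_\tau(Y)$ is orthogonal to functions of $Y$. The field $x\mapsto\E s_\tau(x+\sqrt\tau Z)$ is a gradient with at most linear growth, so $e$ is orthogonal to $v(X)$ by (F2). Hence
\[
\|e\|^2=\E[e\cdot s(X)]=\E[e\cdot(b(X)-b(Y))]\le\|e\|\,L\sqrt{\tau d}.
\]

(b) The Jacobian $M_t$ of the stochastic flow satisfies $\|M_t-I\|_{\rm op}\le2Lt$. Applying (F2) to $x\mapsto\E[\varphi(X_t)\mid X_0=x]$ gives $\E[v(X_0)\cdot M_t^\top\nabla\varphi(X_t)]=0$ for $\varphi\in C_c^\infty$. Let $\nabla\varphi\to s$ in $L^2(\pi)$. Together with stationarity and $\E_\pi[v\cdot s]=0$, this gives
\[
\tfrac12\|s(X_t)-s(X_0)\|^2=\E[(b(X_t)-b(X_0))\cdot s(X_t)]+\E[v(X_0)\cdot(I-M_t^\top)s(X_t)].
\]
Now use $\|X_t-X_0\|\le t\|b\|+\sqrt{2td}$.
\end{proof}

For a mesh size $\varrho$, let $[y]\in\mathbb Z^k$ be the index of the grid cube containing $y\in\R^k$.

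\begin{lemma}\label{lem:round}
Let $Y\in\R^k$ have finite second moment, let $B$ be another random variable, and put $\mathcal I=\E|\nabla_y\log p(Y\mid B)|^2$.
\begin{enumerate}
\item[(a)] $0\le H([Y]\mid B)+k\log\varrho-H(Y\mid B)\le\varrho\sqrt{k\mathcal I}$.
\item[(b)] If $\varrho\sqrt{\mathcal I}\le1$ and $\|Y'-Y\|\le a^2\varrho$ with $a\le1$, then $\Prob([Y']\ne[Y])\le5ka$.
\item[(c)] If $Q,Q'\in\mathbb Z^k$ have second moments at most $M\ge2$ and $\Prob(Q\ne Q')\le\delta\le\frac12$, then $|H(Q\mid B)-H(Q'\mid B)|\le C\delta k\log(M/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\widetilde Y$ be uniform in the cube of $Y$. Its conditional entropy is $H([Y]\mid B)+k\log\varrho$, which is at least $H(Y\mid B)$ by Jensen's inequality. Displacement convexity gives $H(\nu')-H(\nu)\le W_2(\nu,\nu')\|\nabla\log\nu\|_{L^2(\nu)}$ \cite{ov}. Apply this conditionally on $B$, using $|\widetilde Y-Y|\le\varrho\sqrt k$.

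(b) The density $p_i$ of $Y_i$ has $\int|p_i'|\le\sqrt{\mathcal I}$, so $\sum_jp_i(t+j\varrho)\le2/\varrho$ for every $t$. Thus $Y_i$ is within $a\varrho$ of $\varrho\mathbb Z$ with probability at most $4a$. Also $\Prob(|Y'-Y|>a\varrho)\le a^2$.

(c) The difference is at most $\max\{H(Q\mid Q'),H(Q'\mid Q)\}$. Reveal whether $Q=Q'$, which costs at most $C\delta\log(1/\delta)$. On the event $Q\ne Q'$, of probability $\delta'\le\delta$, each vector has second moment at most $M/\delta'$ and hence entropy at most $Ck\log(M/\delta')$.
\end{proof}

\section{A Universal Zero-Sum Game}\label{sec:construction}

We begin with an example showing why a direct construction fails. We then derive the game and estimate its stationary law in total variation.

\subsection{A Leader--Follower Example and the Main Theorem}

To store a function of a random vector $w$ in other coordinates $y$, one might try
\[
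dw=-aw\,dt+\sqrt2\,dW,\qquad dy=(-a'y+G(w))\,dt+\sqrt2\,dW'.
\]
Monotonicity forces $\mathrm{Lip}(G)\le2\sqrt{aa'}$. By the Gaussian Poincar\'e inequality, the signal $G(w)/a'$ then has variance at most $4/a'$ in each direction, whereas the noise in $y$ has variance $1/a'$. No choice of rates makes the signal dominate. Moreover, the input $w$ is visible in the state.

We remove both obstacles with antisymmetric couplings, which do not affect monotonicity. They carry the noise of many weakly damped players to one strongly damped location, where it is read, and then on to an absorber, where it is erased. A register copies a function of this signal once per turn of a clock, and holds the value in between.

\begin{theorem}\label{thm:universal}
Let $n,k\ge1$ and $1/\delta\ge2$ be integers. There are integers $d,r\le N\le(nk/\delta)^C$ with $r\ge k/\delta$, a time $T\le C/\delta$, a linear map $S:\R^d\to\R^n$, and a centered Gaussian law $\cG$ on $\R^{d-k}$ with covariance between $I/N$ and $NI$, all computable in polynomial time, with the following property. Write $x=(x',y)\in\R^{d-k}\times\R^k$. For every $F:\{\pm1\}^n\to\{\pm1\}^k$ there is a smooth, strongly monotone zero-sum game with $L,1/m\le N$ such that:
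\begin{enumerate}
\item[(i)] the drift is evaluated to $p$ bits in time $(Np)^C$ with one call to $F$;
\item[(ii)] $\TV(\pi,\mu_F)\le\delta$, where $\mu_F=\cG\otimes\Law\big(r^3F(U)+r^2Z\big)$;
\item[(iii)] with probability at least $1-\delta$, the stationary solution satisfies $F(\sgn SX_t)=\sgn y_0$ throughout some interval of length $1/N$ in $[-T,0]$.
\end{enumerate}
There is also a smooth, strongly monotone general-sum game with the same properties whose stationary $x'$-marginal is exactly $\cG$.
\end{theorem}

The proof occupies the rest of this section.

\subsection{Derivation of the Game}

The next lemma constructs the line. Its reading $\chi\cdot z$ is damped at unit rate, has variance of order $\theta$, and is almost independent of the entire line three time units later.

\begin{lemma}\label{lem:line}
For every sufficiently large integer $\theta$ there are a vector $\chi$ with $|\chi|\le1$ and a matrix $A=K-D$, of dimension and norm at most $\theta^C$, with $K$ antisymmetric tridiagonal and $D$ diagonal, such that the following holds. Let $z$ be the stationary solution of $dz=Az\,dt+\sqrt2\,dW$, let $\Sigma$ be its covariance, and put $\sigma^2=\chi\cdot\Sigma\chi$ and $w_t=\chi\cdot z_t/\sigma$. Then:
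\begin{enumerate}
\item[(a)] $D\succeq I/\theta$ and $D\succeq\chi\chi^\top$;
\item[(b)] $\sigma^2\ge c\theta$;
\item[(c)] $|\mathrm{Cov}(z_t,w_0)|\le1/\sigma$ for all $t\ge3$;
\item[(d)] $\big\|\sup_{0\le t'\le t}|w_{t'}-w_0|\big\|\le C\sqrt t$ for $0\le t\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix three smooth nonnegative functions: a nonzero $\chi_0\le\frac12$ supported in $(0,1)$; a function $a_1\le1$ supported in $(-1,2)$ and equal to $1$ on $[0,1]$; and a function $a_2$ supported in $(-2,-1)$ with $\int a_2\ge1$. Put
\[
a=\theta^{-1}+a_1+\theta a_2,\qquad \alpha(x)=\int_0^xa,\qquad h=\theta^{-7}.
\]
Use the grid points $jh\in[-4,\theta^2+2]$, and write $\overline\varphi=(\sqrt h\,\varphi(jh))_j$. With zero values outside the grid, define
\[
(Kz)_j=\frac{z_{j+1}-z_{j-1}}{2h},\qquad D=\mathrm{diag}(a(jh)),\qquad\chi=\overline{\chi_0}.
\]
Statement (a) holds because $a\ge1$ on the support of $\chi_0$. It gives $\|e^{tA}\|_{\rm op}\le e^{-t/\theta}$ and
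\begin{equation}\label{eq:Sigma}
\Sigma=2\int_0^\infty e^{uA}e^{uA^\top}du,\qquad \|A\|_{\rm op}^{-1}I\preceq\Sigma\preceq\theta I .
\end{equation}

We compare the two semigroups with transport equations. Let
\[
\psi_u(x)=\chi_0(x-u)e^{-\alpha(x)+\alpha(x-u)},\qquad
\varphi_{u,t}(x)=\psi_u(x+t)e^{-\alpha(x+t)+\alpha(x)}.
\]
Then $\partial_u\psi=-\partial_x\psi-a\psi$, $\partial_t\varphi=\partial_x\varphi-a\varphi$, and $\varphi_{u,0}=\psi_u$. For $0\le u\le\theta^2$ and $0\le t\le u+3$, these functions are supported in unit intervals inside $[-3,\theta^2+1]$. Their exponents are nonpositive, so their second $x$-derivatives are bounded by $C\theta^2$. Hence $|K\overline\varphi-\overline{\partial_x\varphi}|\le Ch\theta^2$, and likewise for $\psi$. Duhamel's formula gives
\begin{equation}\label{eq:consistency}
\big|e^{tA}e^{uA^\top}\chi-\overline{\varphi_{u,t}}\big|\le Ch\theta^4 .
\end{equation}

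For $u\le\theta$ we have $\psi_u\ge e^{-3}\chi_0(\cdot-u)$. By \eqref{eq:consistency} with $t=0$, it follows that $|e^{uA^\top}\chi|\ge c$. Integration in \eqref{eq:Sigma} proves (b).

The function $\varphi_{u,u+3}$ is supported in $[-3,-2]$, where $\alpha(x+u+3)-\alpha(x)\ge\theta$. Thus it is bounded by $e^{-\theta}$, and
\[
|e^{3A}\Sigma\chi|\le C\theta^2(e^{-\theta}+h\theta^4)+2\int_{\theta^2}^\infty e^{-2u/\theta}du\le1 .
\]
Since $\mathrm{Cov}(z_t,w_0)=e^{tA}\Sigma\chi/\sigma$ and the semigroup is contractive, (c) follows.

Finally, $dw=\sigma^{-1}(A^\top\chi)\cdot z\,dt+\sqrt2\,\sigma^{-1}\chi\cdot dW$ and $|A^\top\chi|\le C$. By \eqref{eq:Sigma} and (b), the drift of $w$ has $L^2$ norm at most $C$. Doob's inequality gives (d).
\end{proof}

\paragraph{Parameters.}
Let $\omega=\delta/C_1$, where $C_1$ is a large absolute integer, and set
\[
T=\frac{2\pi}{\omega},\quad r=\frac{n+k}{\omega},\quad\eps=\frac1r,\quad
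\beta=\eps^7,\quad\eta=\eps^9,\quad\Lambda=\eps^{-16},\quad\lambda=4\eps^{-23},\quad\gamma=\eps^{27}.
\]
(In $T$ and in angles, $\pi$ is the usual constant.) Thus $\eps\le\omega$ and $(n+k)\eps\le1$. The last parameter is $\theta=\eps^{-C_2}$, where the absolute integer $C_2$ is chosen at the end.

\paragraph{Players.}
The state is $x=(z,\zeta,y)$. It consists of $n+k$ signal lines $z^i$, two clock lines $\zeta=\zeta^1+\mathrm i\zeta^2$, and a register $y\in\R^k$. The linear part of the drift is
\[
\mathbf Ax=\big((Az^i)_i,\ (\gamma A+\mathrm i\omega)\zeta,\ -\beta y\big).
\]
Give site $j$ the sign $(-1)^j$ on each signal line and on $\zeta^1$, and the opposite sign on $\zeta^2$. Give the register the sign $+1$. Let $J$ be the resulting diagonal matrix. The off-diagonal part of $\mathbf A$ is antisymmetric and couples only opposite signs, so $J\mathbf A$ is symmetric. Define the readings
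\[
w=(w',w'')=(\chi\cdot z^i/\sigma)_i\in\R^n\times\R^k,\qquad
o=\sqrt\gamma\,\chi\cdot\zeta/\sigma\in\mathbb C,
\]
and let $Sx=w'$.

\paragraph{Payoffs.}
Fix a smooth $\vartheta:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. With $\langle p\rangle=\sqrt{1+|p|^2}$, define
\begin{align*}
G(w)&=\eps^{-3}F(\sgn w')\prod_{i=1}^n\vartheta(|w'_i|/\eps^2)+\eps^{-2}w''\,\vartheta(2-\eps|w''|),\\
g(o)&=\vartheta(|o|/\eps)\,\vartheta\big(2-|\arg o|/(\omega\eta)\big),\\
\Psi(p)&=\lambda\big(1-e^{-\langle p\rangle/\lambda}\big),\qquad
V=\Lambda\,g(o)\,\Psi(y-G(w)).
\end{align*}
These functions are smooth. We have $|G|\le3\eps^{-4}$, $0\le\Psi\le\lambda$, $|\nabla\Psi|\le1$ and $-I/\lambda\preceq\nabla^2\Psi\preceq I$. As a function of $y$ and $q=(w,o)$, the function $V$ therefore has gradient and Hessian bounded by some $P=\eps^{-C}$ that does not depend on $\theta$ or $F$. Moreover, $\nabla_y^2V\succeq-\frac\beta4I$.

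The zero-sum game has loss $f=-\frac12x\cdot J\mathbf Ax+V$. In the general-sum game, only the register players include $V$ in their loss. The two drifts are
\begin{equation}\label{eq:drifts}
b=\mathbf Ax-J\nabla_xV,\qquad b^\circ=\mathbf Ax-(0,0,\nabla_yV).
\end{equation}
Both vanish at the origin. Choose all cutoffs to be built from the exponential function in the usual way. The matrix $\Sigma$ solves the linear system $A\Sigma+\Sigma A^\top=-2I$, whose condition number is polynomial. Hence both drifts satisfy (i), and both have Lipschitz constant $\eps^{-C}$.

Let $\mathbf D=-(\mathbf A+\mathbf A^\top)/2$, a diagonal matrix, and write $|\xi|_{\mathbf D}^2=\xi\cdot\mathbf D\xi$. Let $\xi_q$ denote the readings of a vector $\xi$. Lemma~\ref{lem:line}(a) gives
\begin{equation}\label{eq:Dnorm}
|\xi|_{\mathbf D}^2\ge\frac\gamma\theta|\xi|^2,\qquad
|J\xi|_{\mathbf D}^2=|\xi|_{\mathbf D}^2\ge\sigma^2|\xi_q|^2+\beta|\xi_y|^2 .
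\end{equation}

\begin{proposition}\label{prop:monotone}
If $C_2$ is large enough, then $\xi\cdot\nabla b(x)\xi\le-\frac12|\xi|_{\mathbf D}^2$ for all $x,\xi$, and the same holds for $b^\circ$. Both games are therefore strongly monotone with $m=\gamma/(2\theta)$.
\end{proposition}

\begin{proof}
We have $\xi\cdot\nabla b\,\xi=-|\xi|_{\mathbf D}^2-\nabla_x^2V[J\xi,\xi]$ and $(J\xi)_y=\xi_y$. By \eqref{eq:Dnorm},
\begin{align*}
-\nabla_x^2V[J\xi,\xi]
&\le\frac\beta4|\xi_y|^2+P\big(|\xi_y||\xi_q|+|\xi_y||(J\xi)_q|+|\xi_q||(J\xi)_q|\big)\\
&\le\Big(\frac14+\frac{2P}{\sigma\sqrt\beta}+\frac P{\sigma^2}\Big)|\xi|_{\mathbf D}^2 .
\end{align*}
Since $\sigma^2\ge c\theta$, the bracket is at most $\frac12$ for large $C_2$. For $b^\circ$, replace $J\xi$ by $(0,0,\xi_y)$.
\end{proof}

\subsection{Error Analysis in Total Variation}

We first study the stationary solution $X^\circ=(z,\zeta,y)$ with drift $b^\circ$, whose law at a fixed time we call $\pi^\circ$. Here the paths $z$ and $\zeta$ and the register noise $W^y$ are independent. Let $\cG$ be the Gaussian law of $(z_0,\zeta_0)$; its covariance bounds follow from \eqref{eq:Sigma}. Each $w_t$ is standard Gaussian.

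By rotation invariance and Brownian scaling, $e^{-\mathrm i\omega t}o_t$ has the law of two independent readings from Lemma~\ref{lem:line}, taken at time $\gamma t$. Define $\tau\in(-T,0]$ by $\arg(e^{\mathrm i\omega\tau}o_0)=0$. This time is uniformly distributed and is a function of $\zeta_0$. Put
\[
G_0(w)=\eps^{-3}F(\sgn w')+\eps^{-2}w'',\qquad \Xi=\sqrt2\,(W_0^y-W_\tau^y),\qquad \mathcal T=[\tau-2\eta,\tau+2\eta].
\]
The next proposition says that the register holds the value that it read at time $\tau$.

\begin{proposition}\label{prop:hold}
With probability at least $1-C\omega$, all of the following hold:
\begin{enumerate}
\item[(a)] $\tau\in[-T+2,-3]$, and $g(o_t)=0$ for $t\in[\tau+2\eta,1]$;
\item[(b)] $|y_0-G_0(w_\tau)-\Xi|\le5\eps$;
\item[(c)] $F(\sgn w'_t)=\sgn y_0$ for all $t\in\mathcal T$.
\end{enumerate}
\end{proposition}

\begin{proof}
We discard a bounded number of events, each of probability at most $C\omega$.

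\emph{The clock.} We may assume that $\tau\in[-T+2,-3]$ and $|o_0|\ge2\eps$. Since $\sqrt{\gamma(T+1)}\le C\eps^{13}$, Lemma~\ref{lem:line}(d) lets us assume that
\[
|e^{-\mathrm i\omega t}o_t-o_0|\le\eps^{12}\qquad(-T\le t\le1).
\]
On this interval, $|o_t|\ge\eps$, and the phase of $o_t$ differs from $\omega(t-\tau)$ by at most $\eps^{11}\le\omega\eta/2$. This proves (a). It also shows that $g(o_t)=1$ for $|t-\tau|\le\eta/2$.

\emph{The signal.} The time $\tau$ is independent of $z$ and $W^y$, and $\sqrt{(n+k)\eta}\le\eps^4$. Using Lemma~\ref{lem:line}(d) again, we may assume that
\[
\min_i|w'_{\tau,i}|\ge2\eps^2,\quad |w''_\tau|\le\frac1{2\eps},\quad
\sup_{\mathcal T}|w_t-w_\tau|\le\eps^3,\quad\sup_{\mathcal T}\sqrt2\,|W^y_t-W^y_\tau|\le\eps .
\]
On $\mathcal T$, the vector $\sgn w'_t$ is then constant, $G(w_t)=G_0(w_t)$, and $|G(w_t)-G_0(w_\tau)|\le\eps$.

\emph{The size of the register.} Let $\varphi(y)=(|y|-3\eps^{-4})_+^2$, so that $\Delta\varphi\le2k$. The vector $\nabla\Psi(y-G)$ is a positive multiple of $y-G$, so $\nabla\varphi\cdot\nabla_yV\ge0$. Conditionally on the paths $z,\zeta$, It\^o's formula gives $\frac d{dt}\E\varphi\le-2\beta\E\varphi+2k$. Starting in the remote past, we obtain
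\[
\E\big[\,|y_t|\bigm|z,\zeta\big]\le3\eps^{-4}+\sqrt{k/\beta}\le4\eps^{-4}.
\]
By Markov's inequality, we may assume that $|y_{\tau-\eta/2}|\le\eps^{-5}$ and $\beta\int_{-T}^0|y_t|\,dt\le\eps$.

\emph{Writing and holding.} Define
\[
p_t=y_t-G_0(w_\tau)-\sqrt2\,(W^y_t-W^y_\tau)+\beta\int_\tau^ty_u\,du .
\]
Then $\dot p_t=-\Lambda g(o_t)\nabla\Psi(y_t-G(w_t))$. On $\mathcal T$ we have $y_t-G(w_t)=p_t+e_t$ with $|e_t|\le3\eps$. If $4\eps\le|p_t|\le2\eps^{-5}$, then $p_t\cdot(p_t+e_t)\ge|p_t|^2/4$, and so
\[
\frac d{dt}|p_t|\le-\Lambda g(o_t)\,e^{-\langle p_t+e_t\rangle/\lambda}\frac{|p_t|}{4\langle p_t+e_t\rangle}\le-c\Lambda\eps\,g(o_t).
\]
At time $\tau-\eta/2$ we have $|p|\le2\eps^{-5}$, whereas $c\Lambda\eps\eta=c\eps^{-6}$. Hence $|p|$ reaches $4\eps$ by time $\tau+\eta/2$ and does not exceed that value on the rest of $\mathcal T$. By (a), $p$ is then constant until time $0$. This proves (b).

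Finally, $\E|\Xi|\le\sqrt{2kT}\le C/\eps$, so we may assume $|\Xi|\le\eps^{-2}$. Then (b) gives $|y_0-\eps^{-3}F(\sgn w'_\tau)|<\eps^{-3}$, which proves (c).
\end{proof}

\begin{proposition}\label{prop:tv}
If $C_2$ is large enough, then $\TV(\pi^\circ,\mu_F)\le C\omega$.
\end{proposition}

\begin{proof}
Condition on $\zeta$, and put $a_\tau=e^{|\tau|A}\Sigma\chi/\sigma$. By Gaussian regression, the vectors $z_0^i-a_\tau w_{\tau,i}$ are independent of $w_\tau$. Let $\widetilde w$ be a fresh standard Gaussian vector, and define
\[
\widetilde z^i=z_0^i+a_\tau(\widetilde w_i-w_{\tau,i}),\qquad
\widetilde X=(\widetilde z,\ \zeta_0,\ G_0(w_\tau)+\Xi).
\]
Then $(\widetilde z,\zeta_0)$ has law $\cG$, and $w_\tau$ is a standard Gaussian vector independent of $(\widetilde z,\zeta_0,\Xi)$. Without the term $\Xi$, the law of $\widetilde X$ would be exactly $\mu_F$. Since $\Xi$ shifts a Gaussian of standard deviation $\eps^{-2}$,
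\[
\TV(\Law\widetilde X,\mu_F)\le\eps^2\,\E|\Xi|\le C\eps .
\]
When $\tau\le-3$, Lemma~\ref{lem:line}(c) gives $|a_\tau|\le1/\sigma$. Together with Proposition~\ref{prop:hold}, this shows that $|\widetilde X-X_0^\circ|\le6\eps$ with probability at least $1-C\omega$.

Let $\mathcal P$ be the time-one transition kernel for $b^\circ$. Apply Lemma~\ref{lem:coupling} with $\phi=0$ and $t_1=t_2=1$, and use $\pi^\circ\mathcal P=\pi^\circ$. This gives $\TV(\pi^\circ,\mu_F\mathcal P)\le C\omega$.

It remains to compare $\mu_F\mathcal P$ with $\mu_F$. When the process starts from $\mu_F$, the lines are stationary. By Proposition~\ref{prop:hold}(a), with probability at least $1-C\omega$ the gate $g$ vanishes on $[0,1]$. On that event $y_1=e^{-\beta}y_0+\Xi'$, where $\Xi'$ is Gaussian with covariance at most $2I$ and is independent of $y_0$ and of the lines. Given $U$, the Gaussian laws of $e^{-\beta}y_0+\Xi'$ and $y_0$ are within $C\sqrt k\,(\beta/\eps+\eps^2)\le C\eps$ in total variation. Hence $\TV(\mu_F\mathcal P,\mu_F)\le C\omega$.
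\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Propositions~\ref{prop:monotone}, \ref{prop:hold} and~\ref{prop:tv} prove the assertions for $b^\circ$, with error $C\omega$. We must control the force that the register exerts on the lines in the zero-sum game. By \eqref{eq:drifts} and \eqref{eq:Dnorm},
\[
|b-b^\circ|\le P/\sigma,\qquad |\xi\cdot(b-b^\circ)|\le(P/\sigma)|\xi|_{\mathbf D}.
\]
Drive the stationary solutions $X$ and $X^\circ$ with the same noise, and let $\xi=X-X^\circ$. By Proposition~\ref{prop:monotone},
\[
\frac12\frac d{dt}|\xi|^2\le-\frac12|\xi|_{\mathbf D}^2+\frac P\sigma|\xi|_{\mathbf D}
\le-\frac\gamma{4\theta}|\xi|^2+\frac{P^2}{\sigma^2}.
\]
Therefore $|\xi_t|^2\le4P^2\theta/(\gamma\sigma^2)\le CP^2/\gamma$. This bound does not depend on $\theta$.

Apply Lemma~\ref{lem:coupling} from time $-T-\sqrt\theta$, with $t_1=\sqrt\theta$ and $t_2=\sqrt\theta+T$. The laws of the two paths on $[-T,0]$ are within
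\[
CP\gamma^{-1/2}\theta^{-1/4}+CP\theta^{-1/2}(\sqrt\theta+T)^{1/2}\le\eps
\]
in total variation, once $C_2$ is large. Thus (ii) and (iii) also hold for $b$ with error $C\omega$. The constant here does not depend on $C_1$, so we may choose $C_1$ with $C\omega\le\delta$. Finally, take $N$ to be a sufficiently large power of $1/\eps$.
\end{proof}

\section{Computational Consequences}\label{sec:consequences}

We now apply Theorem~\ref{thm:universal} to the score, the density and the entropy. We repeatedly use
\begin{equation}\label{eq:sign}
\Prob\big(\sgn(r^3F(U)+r^2Z)\ne F(U)\big)\le k/r^2\le\delta .
\end{equation}

\subsection{The Score and the McKean--Vlasov Velocity}

Since $v=b-s$, approximating the stationary velocity is the same task as approximating the score. An approximate score $u$ allows us to run the game backward and recover the erased input. This is Algorithm~\ref{alg:invert}.

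\begin{algorithm}[ht]
\caption{Inverting $F$ with an approximate stationary score}\label{alg:invert}
\begin{algorithmic}[1]
\STATE Given $a\in\{\pm1\}^k$, draw $x'\sim\cG$ and set $\widehat X_0=(x',r^3a+r^2Z)$.
\FOR{$j=0,\dots,T/\Delta$}
\STATE If $F(\sgn S\widehat X_j)=a$, return $\sgn S\widehat X_j$.
\STATE Set $\widehat X_{j+1}=\widehat X_j+\Delta\,(2u-b)(\widehat X_j)+\sqrt{2\Delta}\,Z_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:invert}
There is an absolute $c_0>0$ with the following property. Take the zero-sum game of Theorem~\ref{thm:universal} with $\delta=1/10$, and let a possibly randomized $u$ satisfy $\|u(X)-s(X)\|\le c_0$ for $X\sim\pi$. For a step size $\Delta\ge N^{-C}$, Algorithm~\ref{alg:invert} finds a preimage of $F(U)$ with probability at least $3/5$.
\end{proposition}

\begin{proof}
Here $T$ is an absolute constant. Put $c_0=1/(10\sqrt{2T})$. By Lemma~\ref{lem:score}(b), we can choose $\Delta\in[N^{-C},1/N]$, with $T/\Delta$ an integer, so that
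\[
\|s(X_t)-s(X_0)\|+\|b(X_t)-b(X_0)\|\le c_0\qquad(0\le t\le\Delta).
\]
First run the recursion, without stopping, from $\widehat X_0\sim\pi$. Let $\underline t=\Delta\lfloor t/\Delta\rfloor$. By (F3) and Girsanov's inequality, as in \cite{chen}, the relative entropy of the law of $(X_{-j\Delta})_j$ with respect to that of $(\widehat X_j)_j$ is at most
\[
\frac14\int_0^T\big\|(2s-b)(X_{-t})-(2u-b)(X_{-\underline t})\big\|^2dt\le4Tc_0^2 .
\]
For randomized $u$, condition on its random choices and average. The two sequences are thus within $1/10$ in total variation.

The actual initial law is $\mu_F$, which adds $1/10$ by (ii). By (iii), with probability at least $7/10$ some $j$ satisfies $F(\sgn S\widehat X_j)=\sgn\widehat y_0$. By \eqref{eq:sign}, $\sgn\widehat y_0=F(U)$ except with probability $1/10$.
\end{proof}

\begin{theorem}\label{thm:score}
The following statements are equivalent.
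\begin{enumerate}
\item[(a)] Every polynomial-size family of Boolean maps is invertible.
\item[(b)] For every polynomial family of strongly monotone games and every polynomial $p$, there are polynomial-size circuits $u_n$ with $\|u_n-s_n\|_{L^2(\pi_n)}\le1/p(n)$ for all large $n$.
\item[(c)] For every polynomial family of smooth, strongly monotone zero-sum games, there are polynomial-size circuits $u_n$ with $\|u_n-s_n\|_{L^2(\pi_n)}\le c_0$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (c). Statement (c) implies (a) by Proposition~\ref{prop:invert}, after fixing the random choices of the algorithm.

Assume (a). Choose an inverse-polynomial $\tau$ with $L\sqrt{\tau d}\le1/(2p(n))$, and let $Y=X+\sqrt\tau Z$. We have
\[
s_\tau(Y)=\big(\E[X\mid Y]-Y\big)/\tau .
\]
A circuit given $X$ can draw $Y$ itself. By Lemma~\ref{lem:score}(a), it therefore suffices to approximate $\E[X\mid Y]$ to any inverse-polynomial accuracy in $L^2$.

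Fix an inverse-polynomial $\delta$ and a mesh size $\varrho$ with $d\varrho/\sqrt\tau\le\delta$ and $\varrho\|s\|\le1$. By (F1) and Lemma~\ref{lem:round}(b), a polynomial-size circuit samples $([X],[Y])$ within $\delta$ in total variation. Apply (C1) to its second output, and evaluate its first output on the recovered seed. This produces from $[Y]$ a vector $Q$ such that $(Q,[Y])$ and $([X],[Y])$ are within $C\delta$ in total variation.

Let $\widetilde Y$ be uniform in the cube of $Y$. Given $X$, the law of $Y$ is Gaussian, so $(X,\widetilde Y)$ and $(X,Y)$ are within $d\varrho/\sqrt\tau\le\delta$. Since $Q$ and $\widetilde Y$ are both generated from $[Y]$, it follows that $(Q,Y)$ and $([X],Y)$ are within $C\delta$.

Let $\mathrm{pr}$ be the projection onto the ball of radius $R$. Then
\[
\big\|\E[\mathrm{pr}(\varrho Q)\mid Y]-\E[X\mid Y]\big\|\le CR\sqrt\delta+\varrho\sqrt d+(\E|X|^4)^{1/2}/R .
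\]
Averaging $M$ conditionally independent copies of $\mathrm{pr}(\varrho Q)$ adds at most $R/\sqrt M$. Choose $R$, then $\delta$, $\varrho$ and $M$, to reach the required accuracy at polynomial cost. Finally, fix the random choices so that the mean square error does not increase.
\end{proof}

The next bound needs no complexity assumption.

\begin{theorem}\label{thm:query}
Let $N$ be sufficiently large and let $d\ge N$. Consider a randomized algorithm that receives $X\sim\pi$ and has oracle access to $b$. Suppose that it estimates $s(X)$ within $c_0$ in $L^2$ for every smooth, strongly monotone zero-sum game on $\R^d$ with $L,1/m\le N$. Then it makes at least $\exp(N^c)$ queries in the worst case.
\end{theorem}

\begin{proof}
Take $n=k=\lfloor N^{c'}\rfloor$, with $c'$ small enough that the games of Theorem~\ref{thm:universal} for $\delta=1/10$ obey the stated bounds. Add independent minimizing players with loss $x_i^2/2$ to reach dimension $d$. Their coordinates can be sampled separately, so the algorithm gives a score estimator for the original game.

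Let $F$ be a uniformly random permutation. If the estimator makes at most $M$ queries, then by (i) Algorithm~\ref{alg:invert} makes at most $(M+1)n^C$ calls to $F$, and it succeeds with probability at least $3/5$. An algorithm making $t$ calls inverts a random permutation with probability at most $(t+1)2^{-n}$. Hence $M+1\ge2^n/n^C$.
\end{proof}

Since $\kappa\le N^2$, the bound is at least $\exp(\kappa^{c/2})$. Taking $N=(\log d)^C$ shows that a polylogarithmic condition number already forces a cost that is superpolynomial in $d$.

\subsection{Densities and Pushforward Maps}

\begin{theorem}\label{thm:density}
Suppose one-way functions exist as in (C2). There is a polynomial family of smooth, strongly monotone zero-sum games such that every family of polynomial-size circuits $q_n\ge0$ with $\int q_n\le2$ satisfies
\[
\int\min(\pi_n,q_n)\,dx\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
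Apply Theorem~\ref{thm:universal} to the generator $F$ in (C2), with $k=3n$ and $\delta=1/n$. Define $\mu_*$ like $\mu_F$, but with a uniform $k$-bit string in place of $F(U)$. Its density is a Gaussian times a product of one-dimensional Gaussian mixtures, so it can be evaluated in polynomial time. Hence a polynomial-size circuit recognizes a set $\mathcal A$ with
\[
\{q_n>2^{n+1}\mu_*\}\subset\mathcal A\subset\{q_n\ge2^n\mu_*\}.
\]
In particular, $\mu_*(\mathcal A)\le2^{1-n}$. The same efficient procedure turns $F(U)$ into a sample of $\mu_F$ and a uniform string into a sample of $\mu_*$. By (C2), $\mu_F(\mathcal A)=o(1)$.

Let $\mathcal B$ be the set where $\sgn y$ belongs to the range of $F$. By \eqref{eq:sign}, $\mu_F(\mathcal B)\ge1-\delta$. Under $\mu_*$ the vector $\sgn y$ is uniform, so $\mu_*(\mathcal B)\le2^{-2n}$. By (ii),
\[
\int\min(\pi_n,q_n)\le\pi_n(\mathcal A\cup\mathcal B^c)+\int_{\mathcal B\setminus\mathcal A}q_n\le o(1)+2\delta+2^{n+1}2^{-2n}.\qedhere
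\]
\end{proof}

\begin{remark}
Suppose that the density $\rho_n$ of a pushforward model can be evaluated by polynomial-size circuits with $L^1$ error $o(1)$, for instance through the inverse map and its Jacobian determinant. Theorem~\ref{thm:density} gives $\TV(\rho_n,\pi_n)\to1$, however the parameters were found. By (F1) and Lemma~\ref{lem:coupling}, a Fokker--Planck solution with polynomially bounded initial second moment is within $o(1)$ of $\pi_n$ after polynomial time. The same obstruction applies to that solution at all later times.
\end{remark}

\subsection{The Entropy}

The problem \textsc{Game Entropy} takes as input $N$ in unary, a strongly monotone game of size $N$, and a rational $a$. It asks whether $H(\pi)\ge a+1$ or $H(\pi)\le a-1$, given that one of the two holds.

\begin{theorem}\label{thm:entropy}
\textsc{Game Entropy} is NISZK-complete under polynomial-time many-one reductions. Its restriction to potential games is solvable in randomized polynomial time.
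\end{theorem}

\begin{proof}
The last assertion is Remark~\ref{rem:potential}. We give reductions in both directions with the problem in (C3).

\emph{Membership.} By (F2), the Fisher information of $\pi$ is at most $N^4$. Lemma~\ref{lem:round}(a) gives an inverse-polynomial $\varrho$ with $|H([X])+d\log\varrho-H(\pi)|\le1/8$. By (F1) and Lemma~\ref{lem:round}(b,c), we can construct a circuit whose output entropy is within $1/8$ of $H([X])$. Take four independent copies of this circuit, convert the threshold to bits, and round it to an integer. This is an instance of (C3) with the same answer.

\emph{Hardness.} Given $F$, use the general-sum game of Theorem~\ref{thm:universal}. Its $x'$-marginal is $\cG$, so
\[
H(\pi^\circ)=H(\cG)+H(y\mid x').
\]
Since $\mu_F$ has the same $x'$-marginal, (ii) gives a coupling of $(x',y)\sim\pi^\circ$ and $(x',\widetilde y)\sim\mu_F$ with $\Prob(y\ne\widetilde y)\le\delta$. Both $y$ and $\widetilde y$ have second moments and conditional Fisher informations at most $N^C$. Apply Lemma~\ref{lem:round}(a,c) in dimension $k$ with $\varrho=N^{-C}$. As $\widetilde y$ is independent of $x'$, we obtain
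\[
|H(y\mid x')-H(\widetilde y)|\le C\delta k\log(nk/\delta).
\]
Furthermore, $H(\widetilde y)=H(r^2Z)+H(F(U))-H(F(U)\mid\widetilde y)$. By \eqref{eq:sign} and Fano's inequality, the last term is at most $C\delta k\log(1/\delta)$. Taking $1/\delta=C(nk)^2$ with $C$ large gives
\[
\big|H(\pi^\circ)-H(\cG)-H(r^2Z)-H(F(U))\big|\le\tfrac14 .
\]
The two Gaussian entropies are computable in polynomial time. Replacing $F$ beforehand by four independent copies makes the gap large enough and completes the reduction.
\end{proof}

\section{Discussion}\label{sec:discussion}

Strongly convex minimization and strongly convex--concave zero-sum games are alike in that their equilibria and their stationary samples are easy to compute. We have shown that their stationary densities are very different. The first are log-concave and explicit. The second include, up to smoothing and a Gaussian factor, approximations of every efficiently samplable law. Under standard cryptographic assumptions, a solver that carries a density or a score cannot extend from potential games to all strongly monotone games at a cost polynomial in both the dimension and the condition number.

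The results have three limits. First, the lower bounds need a growing condition number and say nothing when it is bounded; we have not optimized the exponents. Second, they concern densities, scores and entropies. The Euler scheme is itself a pushforward map of polynomial size that is accurate in the Wasserstein metric, so there is no conflict with the conditional Wasserstein estimate of \cite{jinzhou}. Third, the payoffs are designed for the purpose, and particular economic models may be much easier. A polynomial guarantee for such models must use more of their structure than strong monotonicity with a polynomial condition number.

\end{document}
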